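# Latent Treatment Effects When the Proxy Affects the Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

Virk, Mazaheri and Wu (2026) recover the treatment effects of $k$ latent classes as the eigenvalues of an operator built from two proxies. Their theorem requires the target proxy to be independent of the outcome within each class. We remove this requirement and determine what its removal costs.

The same operator remains exact under any direct effect of the proxy on the baseline outcome. A proxy with $d$ values may also modify the treatment effect, through a class-by-proxy interaction of rank $r\le k-2$. The latent effects are then generically identified when $d$ exceeds $r+1+\lceil k(k-1)/(k-1-r)\rceil$. For overlapping classes they are generically unidentified below this value, and for every $d$ when $r=k-1$.

We also find the minimax estimation rate for $k\ge3$, up to universal constants, as a function of proxy strength and of the direct effects. A tuning-free estimator attains it, with no eigengap needed for the effects or their distribution. For singular-value margin $\sigma$, the rate is $\sigma^{-2}n^{-1/2}$ in the original model and $\sigma^{-3}n^{-1/2}$ under arbitrary baseline effects.

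## 1 Introduction

*Local independence and its price.* Latent class analysis began with the postulate that measurements are independent once the class is known (Lazarsfeld, 1950). Anderson (1954) used this postulate to obtain the class parameters from an eigenvalue problem. The device later entered the study of misclassification (Hu, 2008) and of hidden confounding (Kuroki and Pearl, 2014). In causal applications the postulate is demanding. A biomarker that signals a hidden disease subtype will often affect recovery as well.

Proximal causal inference allows such an effect when the target is the average treatment effect (Miao et al., 2018). Mazaheri, Squires and Uhler (2025) identify a finer target, the mixture of treatment effects (MTE), by excluding it. The edge from the target proxy $X$ to the outcome $Y$ is what separates the two targets in their hierarchy of identifiability. Virk, Mazaheri and Wu (2026), henceforth VMW, keep the exclusion. They construct one operator per treatment arm and show that the two share an eigenbasis, so that their difference has the latent effects as its eigenvalues.

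We show that nothing needs to be assumed about how $X$ acts on the outcome in either arm separately. It is enough to restrict the contrast between the arms. With sufficiently many proxy values, one unknown linear relation among the class-specific effect curves generically suffices.

**Contributions.** **First**, we extend the pairing theorem of VMW to proxies that affect the outcome, and give the exact condition under which its conclusion holds (Theorem 1).

**Second**, we let the proxy modify the treatment effect. For every $k$ and every interaction rank, we determine to within one the number of proxy values needed for generic identification (Theorem 2).

**Third**, we replace the perturbation bounds of VMW by matching upper and lower bounds for the effects, their distribution, the class weights and the proxy features (Theorems 3 and 4). The constants do not depend on $k$, the proxy dimensions or the conditioning. These bounds improve on VMW within their own model as well.

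## 2 Related Work

**Mixtures of Treatment Effects.** The closest works are VMW and Mazaheri et al. (2025). We use the compressed operator, anchor vectors and eigenvector normalization of VMW. Saha, Bates and Shah (2026) allow proxies to affect the outcome, but need three conditionally independent proxies, which identify the classes by themselves. Lan, Kallus and Chou (2026) study randomized experiments in which a separately learned model supplies the class posteriors. Their treatment-effect sufficiency assumption is analogous to the no-modification case of Theorem 1. In our setting the two proxies do not identify the classes.

**Partially Identified Mixtures.** Henry, Kitamura and Salanié (2014) showed that an exclusion restriction determines a $k$-component mixture up to $k(k-1)$ parameters. Lemma 1 adapts their observation. Theorem 2 shows when the treatment contrast fixes those parameters. Passing from finitely many solutions to uniqueness at the cost of one point is a pattern known from tensor decomposition (Casarotti and Mella, 2023).

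**Estimation without an Eigengap.** We recall an online note from the CausalSmith project (described in Tan and Syrgkanis, 2026) on the VMW model with fixed $k$ and fixed conditioning. As we recall it, the note proves a gap-free root-$n$ Wasserstein rate and an inverse-gap rate for the weights. We have not checked its exact statement and claim no novelty for those two facts. Our contribution is the sharp dependence on proxy strength and direct effects, uniformly in $k$. The analysis borrows an argument of Kahan (1975), divided differences of matrix functions (Birman and Solomyak, 2003), the bandwidth rule of Lepskii (1990), and monotone rearrangement (Chernozhukov et al., 2009).

## 3 Preliminaries

We observe a treatment $T\in\{0,1\}$, an outcome $Y$, a reference proxy $Z\in\mathbb R^{d_z}$ and a target proxy $X\in\mathbb R^{d_x}$ with anchor coordinate $X_1=1$. The class $U\in[k]$, $k\ge2$, is hidden. All moments below are assumed finite. The targets are
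$$p_u=\Pr(U=u),\qquad \tau(u)=\mathbb E[Y^{(1)}-Y^{(0)}\mid U=u],\qquad \nu=\sum_u p_u\delta_{\tau(u)}.$$
We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product and $\dagger$ for the pseudo-inverse. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are universal.

### 3.1 Causal Assumptions

**Assumption 1 (Proximal Structure).** $Z\perp(X,Y)\mid(T,U)$ and $X\perp T\mid U$. Also $Y=Y^{(T)}$ and $Y^{(t)}\perp T\mid U$ for $t=0,1$.

VMW assume the stronger relation $X\perp(Y,T)\mid U$. Define
$$\tau(u,x)=\mathbb E[Y\mid U=u,X=x,T=1]-\mathbb E[Y\mid U=u,X=x,T=0].$$
Assumption 1 gives $\tau(u)=\mathbb E[\tau(u,X)\mid U=u]$. We say that $X$ *modifies the effect* if $\tau(u,x)$ depends on $x$.

### 3.2 Moment Matrices

Let $A_t$, $B$ and $C_t$ have $u$-th columns
$$\mathbb E[Z\mid U=u,T=t],\qquad b_u=\mathbb E[X\mid U=u],\qquad \operatorname{Cov}(X,Y\mid U=u,T=t).$$
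Let $D_{U|t}$, $D_{Y|t}$ and $D_\tau$ be diagonal, with entries $\Pr(U=u\mid T=t)$, $\mathbb E[Y^{(t)}\mid U=u]$ and $\tau(u)$. Conditioning on $U$ gives
$$
\begin{aligned}
M_t&:=\mathbb E[ZX^\top\mid T=t]=A_tD_{U|t}B^\top,\\
N_t&:=\mathbb E[YZX^\top\mid T=t]=A_tD_{U|t}\,(D_{Y|t}B^\top+C_t^\top).
\end{aligned}\tag{1}
$$
In the VMW model, $C_0=C_1=0$. We keep their rank and positivity conditions.

**Assumption 2 (Richness and Positivity).** $A_0$, $A_1$ and $B$ have rank $k$, and $\Pr(U=u,T=t)>0$ for all $u,t$.

In particular, $k=\operatorname{rank}M_t$ is identified.

## 4 The Geometry of Observational Equivalence

In this section and in Section 5.2, $X$ is categorical with $d\ge k$ values, encoded by the anchor and $d-1$ indicators. Define the $k\times d$ tables
$$F_{ux}=\Pr(X=x\mid U=u),\qquad \Theta_{ux}=\tau(u,x).$$
We take $F$ to be entrywise positive. A model is *overlapping* if, in each arm, the $k$ class-conditional laws of $Z$ have bounded densities with respect to one another, and so do those of $(X,Y)$. Finite-valued variables with positive cell probabilities are an example.

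**Lemma 1 (Change of Latent Basis).** If two models satisfying Assumptions 1–2 have the same observed law, then for some invertible $K$ with $K\mathbf 1=\mathbf 1$,
$$F'=KF,\qquad F'\circ\Theta'=K(F\circ\Theta),\qquad p'=K^{-\top}p.\tag{2}$$
Conversely, for an overlapping model, every such $K$ close enough to $I$ arises in this way.

A restriction on $\Theta$ therefore identifies the MTE if it forces $K$ to be a permutation. We measure effect modification by the *interaction rank* of $\Theta$, the least $r$ for which
$$\tau(u,x)=g(u)+h(x)+\sum_{i=1}^r g_i(u)h_i(x).\tag{3}$$
All functions on the right are unknown. Rank $0$ is additive modification, and rank at most $k-1$ is no restriction. Rank at most $k-2$ says only that some nonzero contrast of the curves $\tau(u,\cdot)$ is constant in $x$.

## 5 Identification of Latent Effects

### 5.1 Direct Effects on the Baseline

Let the columns of $V$ be an orthonormal basis of the common row space of $M_0$ and $M_1$, which is the range of $B$. Then $R=B^\top V$ is invertible. Following VMW, put
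$$Q_t=(M_tV)^\dagger N_tV,\qquad \Delta Q=Q_1-Q_0,\qquad \mathbf a=V^\top\mathbb E[X],\qquad \mathbf c=V^\top e_1.$$

**Theorem 1 (Pairing without Exclusion).** Under Assumptions 1–2,
$$\Delta Q=R^{-1}D_\tau R+R^{-1}(C_1-C_0)^\top V.$$
Hence $\Delta Q=R^{-1}D_\tau R$ if and only if $(C_1-C_0)^\top B=0$. This holds whenever $X$ does not modify the effect. When it holds, the eigenvalues of $\Delta Q$ are the $\tau(u)$, and $\nu$ is identified by
$$\int f\,d\nu=\mathbf a^\top f(\Delta Q)\,\mathbf c\quad\text{for all polynomials }f.$$
If the effects are also distinct, then $B$ and $p$ are identified up to relabeling.

The operators $Q_0$ and $Q_1$ need no longer commute, and their eigenvalues need not be potential-outcome means. The direct effect cancels in their difference.

### 5.2 The Threshold for Effect Modification

Let $\mathcal C_r$ consist of the models that satisfy Assumptions 1–2, have $F>0$, and have interaction rank at most $r$. Set
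$$d_*(k,r)=r+1+\left\lceil\frac{k(k-1)}{k-1-r}\right\rceil\quad(0\le r\le k-2),\qquad d_*(k,k-1)=\infty.$$

**Theorem 2 (Identification Threshold).** Fix $d\ge k\ge2$ and $0\le r\le k-1$. For Lebesgue-almost every value of $(F,p,g,h,(g_i,h_i)_{i\le r})$, every model in $\mathcal C_r$ with these parameters has the following properties.

1. If $d>d_*$, its observed law determines $(\Theta,F,p)$ within $\mathcal C_r$, up to relabeling. In particular it determines the effects $\tau(u)$ and the law $\nu$.
2. If $d=d_*$, only finitely many values of $(\Theta,F,p)$ in $\mathcal C_r$ match its observed law. For $r=0$ the value is unique up to relabeling.
3. If $d<d_*$ and the model is overlapping, a continuum of different laws $\nu$ arise from models in $\mathcal C_r$ with the same observed law.

No genericity is required of the baseline outcome, the treatment mechanism or the law of $Z$.

Additive modification thus costs exactly one more proxy value than VMW need, since $d_*(k,0)=k+1$. At the other extreme, $d_*(k,k-2)=k^2-1$. A proxy with $k^2$ values therefore handles every interaction rank at which generic identification is possible.

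## 6 Finite-Sample Rates

We return to general proxy features and impose no rank restriction on the interaction. We observe $n$ independent samples, and $k$ is known.

**Assumption 3 (Boundedness).** $\|X\|\le2$, $\|Z\|\le2$ and $|Y|\le1$.

Let $q_u=\frac12\sum_t\Pr(U=u\mid T=t)$ and $D_q=\operatorname{diag}(q)$. Put
$$\bar A_t=A_tD_{U|t}D_q^{-1/2},\qquad \bar B=BD_q^{1/2},\qquad \bar C_t=C_tD_q^{1/2}.$$
The strengths of the two proxies, the size of the direct effect and the size of the effect modification are
$$\alpha=\min_t\sigma_k(\bar A_t),\qquad \beta=\sigma_k(\bar B),\qquad \rho=\max_t\|\bar C_t\|_F,\qquad \gamma=\|\bar C_1-\bar C_0\|_F.$$
Let $\pi_0=\min_t\Pr(T=t)$ and $\delta=\min_{u\ne v}|\tau(u)-\tau(v)|$. The rate is
$$\omega_n=\frac\gamma\beta+\frac{1+\rho/\beta}{\alpha\beta\sqrt{n\pi_0}}.$$
Label the classes by increasing effect. With $W_1$ the 1-Wasserstein distance, our four losses are
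$$\ell_\tau=\max_u|\hat\tau_u-\tau(u)|,\qquad \ell_\nu=W_1(\hat\nu,\nu),$$
$$\ell_p=\|\hat p-p\|_1,\qquad \ell_B=\Big(\sum_uq_u\|\hat b_u-b_u\|^2\Big)^{1/2}.$$

### 6.1 Upper Bounds

The algorithm of Appendix A takes only the data and $k$ as input. It estimates $\nu$ from matrix logarithms of the empirical operator, because eigenvectors are unstable when effects nearly coincide.

**Theorem 3 (Dimension-Free Error Bounds).** Under Assumptions 1–3, for every $n$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
$$\ell_\tau+\ell_\nu\le C\omega_n\sqrt{\log(2/\eta)},\qquad \ell_p+\ell_B\le C\,\frac{\omega_n}{\delta}\sqrt{\log(2/\eta)}.$$
The first bound allows $\delta=0$. Both bounds hold in expectation without the logarithmic factor.

### 6.2 Matching Lower Bounds

Fix any $d_x,d_z\ge k$. Let $\mathcal P$ contain the models satisfying Assumptions 1–3 with given lower bounds $\alpha,\beta,\pi_0$ and upper bounds $\rho,\gamma$ on the quantities above. Let $\mathcal P_\delta$ also require a gap of at least $\delta$.

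**Theorem 4 (Minimax Rates).** Let $k\ge3$, $0<\alpha,\beta\le c/\sqrt k$, $0\le\gamma\le\rho\le1$, $0<\pi_0\le\frac12$ and $0<\delta\le c/k$. For every $n$, with infima over all estimators,
$$\inf\sup_{\mathcal P}\mathbb E\,\ell\asymp\min\{1,\omega_n\}\qquad(\ell=\ell_\tau,\ell_\nu),$$
$$\inf\sup_{\mathcal P_\delta}\mathbb E\,\ell\asymp\min\{1,\omega_n/\delta\}\qquad(\ell=\ell_p,\ell_B).$$
If the constraints on $\alpha,\beta$ are replaced by the VMW margin $\min_t\sigma_k(M_t)\ge\sigma$, with $0<\sigma\le c/k$, the same conclusions hold with
$$\omega_n=\frac\gamma\sigma+\frac{\sigma+\rho}{\sigma^3\sqrt{n\pi_0}}.$$
For $\rho=0$, the lower bounds hold within the VMW model.

These parameter ranges are the feasible ones up to constants. Every model has $\alpha,\beta\lesssim k^{-1/2}$, $\sigma,\delta\lesssim1/k$ and $\gamma\le2\rho\lesssim1$.

**Remark (Comparison with VMW).** Take $k$ fixed and moment matrices of norm of order one. The VMW eigenvalue bound has leading factor $\kappa_B\sigma^{-3}$, where the condition number $\kappa_B$ of $B$ can be of order $1/\sigma$. Their worst-case factors are therefore $\sigma^{-4}$ for the effects and $\sigma^{-7}/\delta$ for the weights. Theorem 4 shows that the correct factors are $\sigma^{-2}$ and $\sigma^{-2}/\delta$. Allowing arbitrary baseline effects ($\rho\asymp1$, $\gamma=0$) costs exactly one further factor $1/\sigma$.

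## 7 Discussion and Future Directions

Independence of the target proxy and the outcome improves the estimation rate, but identification of the MTE holds under much weaker restrictions on the treatment contrast alone. Three questions remain open here. At $d=d_*$ with $r\ge1$, we prove finiteness but not uniqueness. Theorem 3 treats effect modification as a bias and does not exploit a low interaction rank, so we have no optimal rates over $\mathcal C_r$. Finally, our lower bound needs three classes, and the rate for $k=2$ may be better.

## Appendix A. Algorithm

Steps 1–3 are essentially the VMW procedure with clipping. Steps 4–6 estimate $\nu$.

1. Form the sample moments $\hat M_t,\hat N_t$ (zero for an empty arm) and the sample mean $\hat\mu$ of $X$. Let $\hat V$ hold the top $k$ right singular vectors of the stacked $\hat M_0,\hat M_1$. Compute $\Delta\hat Q,\hat{\mathbf a},\hat{\mathbf c}$ as in Section 5.1.

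2. Let $\hat\tau$ be the sorted real parts of the eigenvalues of $\Delta\hat Q$, clipped to $[-2,2]$.

3. If the eigenvalues are real and simple, let $\hat L$ have the ordered left eigenvectors $\hat l_u^\top$ as rows. Let $\hat p$ be an $\ell_1$-nearest probability vector to $(\hat L^{-\top}\hat{\mathbf a})\circ(\hat L\hat{\mathbf c})$. Let $\hat b_u$ be the projection of $\hat V\hat l_u/(\hat l_u^\top\hat{\mathbf c})$ onto the ball of radius 2. Where these are undefined, use uniform weights and $\hat b_u=0$.

4. Put $h_j=2^{-j}$ for $0\le j\le j_{\max}=\lceil\frac12\log_2n\rceil$. Call $j$ *admissible* if every eigenvalue of $\Delta\hat Q$ has imaginary part in $(-h_j,h_j)$. For admissible $j$, use the principal matrix logarithm to define
$$s_j(x)=\frac1\pi\operatorname{Im}\,\hat{\mathbf a}^\top\Big[2\operatorname{Log}(x+\mathrm ih_j-\Delta\hat Q)-\operatorname{Log}(x+2\mathrm ih_j-\Delta\hat Q)\Big]\hat{\mathbf c}.$$
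Let $\hat s_j$ be the step function on $[-2,2)$ of mesh $h_j^2$ that equals $s_j$ at left endpoints.

5. Let $\hat\jmath$ be the largest admissible $j$ such that $\|\hat s_i-\hat s_{i-1}\|_{L^1}\le24h_i$ for all $1\le i\le j$. If there is none, return the point mass at zero.

6. Clip $\hat s_{\hat\jmath}$ to $[0,1]$ and sort its values in decreasing order. Return the law $\hat\nu$ on $[-2,2]$ with this survival function.

Step 4 evaluates $O(n)$ logarithms of $k\times k$ matrices.

## Appendix B. Proofs and Auxiliary Lemmas

### Auxiliary Lemmas

Under Assumptions 1–3, write $E_t=\hat M_t-M_t$ and $E_t'=\hat N_t-N_t$. Set
$$\varepsilon^2=\|\hat\mu-\mathbb EX\|^2+\sum_t\big(\|E_t\|_F^2+\|E'_t\|_F^2\big),\qquad \omega=\frac\gamma\beta+\frac{(1+\rho/\beta)\,\varepsilon}{\alpha\beta}.$$
Since $\Pr(U=u\mid T=t)\le2q_u$, we have $\|\bar A_t\|_F\le3$ and $\|\bar B\|_F\le2$. Hence $\alpha\le3$ and $\beta\le2$.

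Define $\xi_u=p_u/\sqrt{q_u}$ and $\zeta_u=\sqrt{q_u}$. Then
$$\xi\circ\zeta=p,\qquad \|\xi\|\le\sqrt2,\qquad \|\zeta\|=1,\qquad \bar B\xi=\mathbb EX,\qquad \bar B^\top e_1=\zeta.$$

**Lemma 2 (Perturbation in Latent Coordinates).** If $\omega\le1/4$, then $S=\bar B^\top\hat V$ is invertible and $S\,\Delta\hat Q\,S^{-1}=D_\tau+G$ with $\|G\|_F\le16\omega$. Moreover, with $\hat\xi=S^{-\top}\hat{\mathbf a}$ and $\hat\zeta=S\hat{\mathbf c}$,
$$\|\hat\xi-\xi\|\le6\omega,\qquad \|\hat\zeta-\zeta\|\le\|S\hat V^\top-\bar B^\top\|_F\le4\omega.$$

*Proof.* We have $\varepsilon\le\alpha\beta/4$. Let $M$ stack $M_0$ and $M_1$. It has rank $k$, so the Eckart–Young theorem and the triangle inequality give $\|M(I-\hat V\hat V^\top)\|_F\le2\varepsilon$. Since $M_t=\bar A_t\bar B^\top$,
$$\|\bar B^\top-S\hat V^\top\|_F\le2\varepsilon/\alpha\le\min\{\beta/2,\,4\omega\}.$$
Thus $\sigma_k(S)\ge\beta/2$. Multiplying by $e_1$ gives the bound on $\hat\zeta$.

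Put $J=\hat VS^{-1}$, so that $\|J\|\le2/\beta$ and $\bar B^\top J=I$. Then $\hat\xi-\xi=J^\top(\hat\mu-\mathbb EX)$, whose norm is at most $2\varepsilon/\beta\le6\omega$.

Let $H_t=D_{Y|t}+\bar C_t^\top J$, so $\|H_t\|\le1+2\rho/\beta$. By (1),
$$\hat M_tJ=\bar A_t+E_tJ,\qquad \hat N_tJ=\bar A_tH_t+E'_tJ.$$
The first matrix has least singular value at least $\alpha/2$. Therefore
$$S\hat Q_tS^{-1}=(\hat M_tJ)^\dagger\hat N_tJ=H_t+(\hat M_tJ)^\dagger(E'_tJ-E_tJH_t).$$
Subtracting the two arms gives
$$\|G\|_F\le\frac{2\gamma}\beta+\frac{8\varepsilon(1+2\rho/\beta)}{\alpha\beta}\le16\omega.\qquad\square$$

**Lemma 3 (Integrated Perturbation of the Logarithm).** Let $D=\operatorname{diag}(t_1,\dots,t_k)$, the matrix $G$ and the vectors $v,w$ be real. Let $y>0$ satisfy $y\ge2\|G\|_F$. With $z=x+\mathrm iy$,
$$\int_{\mathbb R}\Big|\operatorname{Im}\,v^\top\big[\operatorname{Log}(z-D-G)-\operatorname{Log}(z-D)\big]w\Big|\,dx\le2\pi\|v\|\|w\|\|G\|_F.$$

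*Proof.* For $s\ge0$ put $R_s=(z+\mathrm is-D)^{-1}$ and $\hat R_s=(z+\mathrm is-D-G)^{-1}$. A Neumann series gives $\|\hat R_s\|\le2/(y+s)$. The difference of logarithms vanishes as $z$ moves vertically to infinity, so it equals
$$-\mathrm i\int_0^\infty(\hat R_s-R_s)\,ds=-\mathrm i\int_0^\infty\big(R_sGR_s+R_sG\hat R_sGR_s\big)\,ds.$$

The first summand contributes the matrix with entries
$$-G_{uj}\int_0^1\frac{d\theta}{z-\theta t_u-(1-\theta)t_j}.$$
For real $t$, $\int|\operatorname{Im}(z-t)^{-1}|\,dx=\pi$. The contribution to the integral in the lemma is thus at most
$$\pi\sum_{u,j}|v_uG_{uj}w_j|\le\pi\|v\|\|w\|\|G\|_F.$$

For the second summand, use $\int\|R_sv\|^2dx=\pi\|v\|^2/(y+s)$ and the same identity for $w$. By Cauchy–Schwarz, its contribution is at most
$$\|v\|\|w\|\|G\|^2\int_0^\infty\frac{2\pi\,ds}{(y+s)^2}\le\pi\|v\|\|w\|\|G\|.\qquad\square$$

### Proof of Lemma 1

The observable matrix with columns $\mathbb E[Z\mathbf 1\{X=x\}\mid T=t]$ equals $A_tD_{U|t}F$. Its row space is that of $F$. Hence $F'=KF$ for an invertible $K$, and $A_tD_{U|t}=A'_tD'_{U|t}K$. Taking row sums gives $K\mathbf 1=\mathbf 1$. The marginal law of $X$ gives $p'=K^{-\top}p$.

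Let $\Psi_t$ have entries $\mathbb E[Y\mathbf 1\{X=x\}\mid U=u,T=t]$. The matrix $A_tD_{U|t}\Psi_t$ is observable, so $\Psi'_t=K\Psi_t$. Since $\Psi_1-\Psi_0=F\circ\Theta$, (2) follows.

For the converse, define
$$P'(dz,u,t)=\sum_j(K^{-1})_{ju}P(dz,j,t),\qquad P'(dx,dy\mid u,t)=\sum_jK_{uj}P(dx,dy\mid j,t).$$
By overlap, these are probability laws for $K$ near $I$. Their product, summed over $u$, is the original observed law. The law of $X$ given $(u,t)$ does not depend on $t$, and Assumption 2 is preserved. Draw each $Y^{(t)}$ from $P'(dy\mid x,u,t)$, independently of $(T,Z)$ given $(U,X)$, and set $Y=Y^{(T)}$. Then Assumption 1 holds. $\square$

### Proof of Theorem 1

By (1), $M_tV=A_tD_{U|t}R$ has full column rank, and
$$N_tV=(M_tV)\,R^{-1}(D_{Y|t}R+C_t^\top V).$$
Multiplying by $(M_tV)^\dagger$ and subtracting the arms gives the formula. The equivalence follows because $V$ and $B$ have the same range.

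Since $X\perp T\mid U$, column $u$ of $C_1-C_0$ is $\operatorname{Cov}(X,\tau(u,X)\mid U=u)$. This vanishes without effect modification.

Finally, $\mathbf a^\top=p^\top R$ and $R\mathbf c=\mathbf 1$, which gives the formula for $\nu$. For distinct effects, the left eigenvectors determine the rows of $RV^\top=B^\top$ up to scale. The anchor fixes the scale, and $p=B^\dagger\mathbb EX$. $\square$

### Proof of Theorem 2

**Setup.** Put $m=k-1-r$, and let $\mathcal V$ be the set of $k\times d$ tables of the form (3). A table lies in $\mathcal V$ exactly when
$$(\Theta_{ux}-\Theta_{u1}-\Theta_{1x}+\Theta_{11})_{u,x\ge2}$$
has rank at most $r$. So $\mathcal V$ is an irreducible determinantal variety over $\mathbb Q$, of codimension $m(d-1-r)$. At generic parameters, (3) is a submersion onto its smooth part.

Replace $F$ by $W_{ux}=F_{ux}/F_{u1}$. This is a birational diffeomorphism onto the positive tables with first column $\mathbf 1$. We assume that the free coordinates of $(W,p,g,h,g_i,h_i)$ are algebraically independent over $\mathbb Q$, which excludes a null set.

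After rescaling the rows and columns of $K$ in Lemma 1, any competing model satisfies
$$[\,W'\mid W'\circ\Theta'\,]=K\,[\,W\mid W\circ\Theta\,],\qquad K\mathbf 1=\mathbf 1.\tag{4}$$
If each row of this $K$ has a single nonzero entry, the matrix in Lemma 1 is a permutation. Let $W_0$ be the first $k$ columns of $W$. By (4), competitors share the value of the rational map
$$\Omega(W,\Theta)=W_0^{-1}[\,W\mid W\circ\Theta\,].$$

A direction $(\dot W,\dot\Theta)$ is annihilated by $d\Omega$ exactly when it is an infinitesimal form of (4). That is, for some $E$ with $E\mathbf 1=0$,
$$\dot W=EW,\qquad \dot\Theta_{ux}=\sum_{j\ne u}E_{uj}\frac{W_{jx}}{W_{ux}}(\Theta_{jx}-\Theta_{ux}).\tag{5}$$

**Step 1: for $d=d_*$, no nonzero direction (5) is tangent to $\mathcal V$.**

List the $k(k-1)$ pairs $(u,j)$ with $u\ne j$ as follows. Take $j=1,\dots,k$ in turn, and for each $j$ take $u=j+1,\dots,j+k-1$ modulo $k$. Cut the list into consecutive groups of size $m$, the last possibly smaller. Assign the groups to the columns $x=r+2,\dots,d_*$, and let $I_x$ be the set of first coordinates in group $x$.

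Within a group, the first coordinates are distinct and no second coordinate lies in $I_x$. This is clear if the group involves only one $j$, as always happens when $m=k-1$. Otherwise $m\le k-2$, and the group has second coordinates $j,j+1$ and first coordinates
$$j-b,\dots,j-1,\quad j+2,\dots,j+1+a,\qquad a+b\le m.$$
Together these are at most $k$ consecutive residues, so they are distinct.

By genericity, the $m$-dimensional space orthogonal to $\mathbf 1,g_1,\dots,g_r$ projects bijectively onto any $m$ coordinates. For $u\in I_x$, choose $\lambda^{x,u}$ in this space, equal to $1$ at $u$ and $0$ elsewhere on $I_x$. Also choose $\phi^x\in\mathbb R^d$ orthogonal to $\mathbf 1,h_1,\dots,h_r$, supported on $\{1,\dots,r+1,x\}$, with $\phi^x_x=1$. Both can be chosen as rational functions of the $g_i,h_i$.

Differentiating (3) shows that every tangent direction satisfies
$$(\lambda^{x,u})^\top\dot\Theta\,\phi^x=0.\tag{6}$$
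Substituting (5) makes (6) a square linear system in the $k(k-1)$ off-diagonal entries of $E$. Its determinant is a rational function of $W$. We show that this function is nonzero.

Set $W_{jx}=1$ for $x\le r+1$. For larger $x$, set $W_{jx}=\epsilon$ if $j\in I_x$, and $W_{jx}=w_{jx}>0$ otherwise. Multiply (6) by $\epsilon$ and let $\epsilon\to0$. The equation indexed by $(x,u)$ becomes
$$\sum_{j\notin I_x}E_{uj}\,w_{jx}(\Theta_{jx}-\Theta_{ux})=0.$$
This system splits into one block of order $k-1$ for each $u$. The nonzero entries of a block are nonzero multiples of distinct indeterminates $w_{jx}$. Matching each $j\ne u$ to the group containing $(u,j)$ gives a transversal of nonzero entries. Each block therefore has a nonzero determinant polynomial.

The determinant of (6) is thus a nonzero rational function, and it does not vanish at our generic $W$. The off-diagonal entries of $E$ must be zero, and $E\mathbf 1=0$ gives $E=0$.

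**Step 2: finiteness for $d=d_*$.** Let $N=k(d-1)+\dim\mathcal V$. By Step 1 and the Jacobian criterion, the field $\mathbb Q(\Omega)$ generated by the entries of $\Omega(W,\Theta)$ has transcendence degree $N$.

For a competitor, $\mathbb Q(W',\Theta')$ contains this field. It has transcendence degree at most $N$, because $\Theta'\in\mathcal V$. This has two consequences:

- The entries of $W'$ and $\Theta'$ are algebraic over $\mathbb Q(\Omega)$.
- $\mathbb Q(\Theta')$ has transcendence degree $\dim\mathcal V$. So $\Theta'$ satisfies no polynomial equation over $\mathbb Q$ other than those valid on all of $\mathcal V$.

The argument applies to every solution of (4) with $K$ invertible, $W'>0$ and $\Theta'\in\mathcal V$. These solutions form a semialgebraic set, which is countable by the first consequence and hence finite.

Now let $r=0$, so $d=k+1$. Writing $D_g=\operatorname{diag}(g)$ and so on, (2) becomes
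$$(D_g-K^{-1}D_{g'}K)\,F=F\,(D_{h'}-D_h).$$
The $k+1$ columns of $F$ are eigenvectors of the matrix in parentheses on the left. Any $k$ of them are independent, so that matrix is scalar. The rows of $K$ are then left eigenvectors of $D_g$, whose diagonal entries are distinct. Thus $K$ is a permutation. This proves part 2.

**Step 3: uniqueness for $d>d_*$.** Apply Step 2 to the first $d_*$ columns of (4), and write $\Theta''$ for those columns of $\Theta'$. Let $\mathbb F$ be the field of real numbers algebraic over $g$, the $g_i$ and the parameters of those columns. Both $K=W'_0W_0^{-1}$ and $\Theta''$ have entries in $\mathbb F$.

For a table $\Xi$, let
$$\Lambda(\Xi)=\{\lambda:\lambda^\top\mathbf 1=0\text{ and }\lambda^\top\Xi\text{ has equal entries}\}.$$
Its dimension is the number of rows, minus one, minus the interaction rank.

By the second consequence in Step 2, $\Theta''$ has interaction rank exactly $r$. Since $r\le k-2$, it keeps that rank when any row is deleted. So $\Lambda(\Theta'')$ has dimension $m$, and requiring $\lambda_u=0$ lowers the dimension to $m-1$. It therefore contains a vector $\lambda\in\mathbb F^k$ with no zero coordinate. The subspace $\Lambda(\Theta')\subseteq\Lambda(\Theta'')$ has dimension at least $m$, so the two spaces coincide.

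Let $w$ and $t$ be column $d_*+1$ of $W$ and of $\Theta$. By (4),
$$\sum_u\lambda_u\frac{\sum_jK_{uj}t_jw_j}{\sum_jK_{uj}w_j}=\sum_u\lambda_u\Theta''_{u1}\in\mathbb F.$$
The entries of $w$ are algebraically independent over $\mathbb F(t)$, so this is an identity in $w$.

The denominators are pairwise nonproportional linear forms, because $K$ is invertible. A pole of one term cannot be cancelled by the others, so each denominator divides its numerator. Hence $t_j$ is constant on the support of each row of $K$. The $t_j$ are distinct, so each row has a single nonzero entry. This proves part 1.

**Step 4: nonidentification for $d<d_*$.** Here $m(d-1-r)<k(k-1)$, including when $m=0$. Let $\mathbb F_0$ be the field generated by all parameters except $p$. Tangency of (5) to $\mathcal V$ imposes $m(d-1-r)$ linear conditions over $\mathbb F_0$. So there is a nonzero solution $E$ over $\mathbb F_0$.

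At our generic point, the rank of $d\Omega$ along the model is maximal and hence locally constant. The constant rank theorem gives a curve with velocity (5) that stays in a level set of $\Omega$ and has $\Theta(s)\in\mathcal V$. In the original coordinates it has the form (2), with $K(0)=I$ and with $\dot K(0)$ a nonzero matrix over $\mathbb F_0$. For small $s$, Lemma 1 realizes it by models in $\mathcal C_r$ with the same observed law.

The free coordinates of $p$ are algebraically independent over $\mathbb F_0$, so $\dot p(0)=-\dot K(0)^\top p\ne0$. The effects $\tau(u)$ are distinct by genericity and vary continuously with $s$. The mass near one of them is therefore strictly monotone for small $s$, and the laws $\nu(s)$ are all different. $\square$

### Proof of Theorem 3

We first prove the deterministic bounds
$$\ell_\tau\lesssim\omega,\qquad \ell_\nu\lesssim\omega+n^{-1/2},\qquad \ell_p+\ell_B\lesssim\omega/\delta.\tag{7}$$
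All four losses and $\delta$ are at most 4. We may therefore assume $\omega\le c_1$ for a small universal $c_1$. Then Lemma 2 applies and $\|\hat\xi\|\|\hat\zeta\|\le2$.

**Effects.** We use Kahan's argument. Choose a unitary basis in which $D_\tau+G$ is upper triangular, with diagonal entries $\lambda_j$. In this basis $D_\tau$ is a Hermitian matrix $H$, whose entries below the diagonal are those of $-G$. Hence
$$\|H-\operatorname{diag}(\operatorname{Re}\lambda_j)\|_F^2=\sum_j|H_{jj}-\operatorname{Re}\lambda_j|^2+2\sum_{i>j}|H_{ij}|^2\le2\|G\|_F^2.$$
By the Hoffman–Wielandt inequality, the $\ell_2$ distance between the sorted spectra of two Hermitian matrices is at most their Frobenius distance. So $\ell_\tau\le\sqrt2\|G\|_F\lesssim\omega$.

**Effect law.** Let $s(x)=\nu((x,\infty))$, and take all $L^1$ norms on $[-2,2)$. We claim that
$$\omega\le c_1h_j\quad\Longrightarrow\quad j\text{ is admissible and }\|\hat s_j-s\|_{L^1}\le8h_j.\tag{8}$$
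Every eigenvalue of $D_\tau+G$ is within $\|G\|\le h_j/2$ of the real line, so $j$ is admissible.

By similarity, we may compute $s_j$ from $(\hat\xi,D_\tau+G,\hat\zeta)$. By Lemma 3, setting $G=0$ changes it by $O(\omega)$ in $L^1$. The resulting function is
$$\sum_u\hat\xi_u\hat\zeta_u\,\Phi\Big(\frac{x-\tau(u)}{h_j}\Big),\qquad \Phi(x)=\frac12-\frac{2\arctan x-\arctan(x/2)}\pi.$$
Here $\Phi$ is the survival function of the density $6/[\pi(1+x^2)(4+x^2)]$, whose first absolute moment is $(2/\pi)\log4<0.9$.

Replacing $\hat\xi\circ\hat\zeta$ by $p$ costs another $O(\omega)$, by Cauchy–Schwarz. What remains is the survival function of $\nu$ convolved with this density at scale $h_j$. For small $c_1$ it follows that
$$\|s_j-s\|_{L^1}\le0.9h_j+C\omega\le1.5h_j.$$
The resolvent bound in the proof of Lemma 3 gives $|s_j'|\le10/(\pi h_j)$. Discretization therefore adds at most $20h_j/\pi<6.5h_j$. This proves (8).

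Let $j_*$ be the largest $j\le j_{\max}$ with $\omega\le c_1h_j$. By (8), every comparison in Step 5 of the algorithm up to $j_*$ succeeds, so $\hat\jmath\ge j_*$. Then
$$\|\hat s_{\hat\jmath}-s\|_{L^1}\le8h_{j_*}+\sum_{i>j_*}24h_i\le32h_{j_*}\lesssim\omega+n^{-1/2}.$$
Clipping and decreasing rearrangement are $L^1$ contractions that fix $s$. Since $W_1$ is the $L^1$ distance between survival functions, the bound on $\ell_\nu$ follows.

**Weights.** We may assume $\omega\le\delta/64$, so that $\|G\|_F\le\delta/4$. The discs of radius $\|G\|$ about the $\tau(u)$ are disjoint and contain the spectrum of $D_\tau+\theta G$ for all $\theta\in[0,1]$. By continuity, each holds exactly one eigenvalue $\lambda_u$ of $D_\tau+G$. This eigenvalue is real because the matrix is real.

Deleting row and column $u$ from $\lambda_u-D_\tau-G$ leaves a matrix with least singular value at least $\delta/2$. So there is a left eigenvector within $2\|G_{u\cdot}\|/\delta$ of $e_u^\top$. These eigenvectors form the rows of a matrix $L$ with
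$$\|L-I\|_F\le2\|G\|_F/\delta\le1/2.$$
Step 3 of the algorithm is invariant under row scaling, so we may take $\hat L=LS$. Its raw weights are then $(L^{-\top}\hat\xi)\circ(L\hat\zeta)$. The two factors are within $O(\omega/\delta)$ of $\xi$ and $\zeta$. By Cauchy–Schwarz, the raw weights have $\ell_1$ error $O(\omega/\delta)$. Projection onto the simplex at most doubles this error.

**Features.** Let $y_u^\top$ be row $u$ of $LS\hat V^\top$, and put $\Delta_u=\|y_u-\sqrt{q_u}\,b_u\|$. Lemma 2 gives $\sum_u\Delta_u^2\lesssim(\omega/\delta)^2$. The estimate $\hat b_u$ is the projection of $y_u/y_{u1}$.

If $\Delta_u\le\sqrt{q_u}/2$, then $y_{u1}\ge\sqrt{q_u}/2$ and $\|y_u-y_{u1}b_u\|\le3\Delta_u$. Otherwise we use $\|\hat b_u-b_u\|\le4$. In both cases $\sqrt{q_u}\,\|\hat b_u-b_u\|\le8\Delta_u$. This completes (7).

**Concentration.** Consider the error of an average of $n'$ i.i.d. vectors of norm at most 4. Its expected norm is at most $4/\sqrt{n'}$. By McDiarmid's inequality, its norm is $O(\sqrt{\log(2/\eta)/n'})$ with probability at least $1-\eta/10$.

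By Chernoff's bound, both arms have at least $n\pi_0/2$ observations, except with probability $2e^{-n\pi_0/8}$. Apply the preceding bound to $\hat\mu$ and, conditionally on the treatments, to the four moment matrices. With probability at least $1-\eta$,
$$\varepsilon\lesssim\sqrt{\log(2/\eta)/(n\pi_0)}.$$
When $n\pi_0<8\log(4/\eta)$, this holds trivially because $\varepsilon$ is bounded.

Insert this bound into (7) and use $n^{-1/2}\lesssim\omega_n$. Integrating the tail gives the bounds in expectation. $\square$

### Proof of Theorem 4

The upper bounds follow from Theorem 3 and the boundedness of the losses. For the margin version, $M_t=\bar A_t\bar B^\top$ gives $\alpha\ge\sigma/2$ and $\beta\ge\sigma/3$. For the lower bounds we construct two models that are hard to distinguish. In the margin version, we run the construction with $\alpha=\beta=\sigma$.

**Step 1: a three-dimensional perturbation.** Let
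$$v=(1,-1,0)^\top,\qquad w=(1,1,-2)^\top,\qquad D=\operatorname{diag}(-1,0,1).$$
The vectors $\mathbf 1,v,w$ are mutually orthogonal. For $\kappa\in[0,\frac12]$, put
$$J_{\theta,\kappa}=D+\theta\,v(w+\kappa Dw)^\top.$$
There is a universal $\theta_0>0$ such that, for $0\le\theta\le\theta_0$,
$$J_{\theta,\kappa}=K_{\theta,\kappa}^{-1}D_{\theta,\kappa}K_{\theta,\kappa},\qquad K_{\theta,\kappa}\mathbf 1=\mathbf 1,$$
with $D_{\theta,\kappa}$ diagonal and both factors real analytic. Differentiating $KJ=D_{\theta,\kappa}K$ at $\theta=0$ gives, uniformly in $\kappa$,
$$
\begin{aligned}
D_{\theta,\kappa}&=D+\theta\operatorname{diag}(1-\kappa,-1,0)+O(\theta^2),\\
K_{\theta,\kappa}&=I+\theta\begin{pmatrix}-\kappa&-1&1+\kappa\\ \kappa-1&3+\kappa&-2-2\kappa\\0&0&0\end{pmatrix}+O(\theta^2).
\end{aligned}\tag{9}
$$

**Step 2: parameters.** Choose universal constants in this order: $\theta_0$ and $c_0$ small, then $C_1$ large, then the constant $c$ of the theorem small. Let $\bar\delta=c_0$ for the losses $\ell_\tau,\ell_\nu$, and $\bar\delta=2\delta$ for $\ell_p,\ell_B$. Put
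$$a=C_1\alpha,\qquad b=C_1\beta,\qquad \lambda=\frac{c_0\rho}b,\qquad h_0=\frac{\chi c_0\gamma}b,\qquad s=\frac{\chi c_0}{ab\sqrt{n\pi_0}},$$
and $h=h_0+s(1+\lambda)$. Here $\chi$ is the largest number in $(0,1]$ for which $h\le\theta_0\bar\delta$. Then $a,b,\bar\delta\le c_0$ and
$$h\asymp\min\{\omega_n,\bar\delta\}.$$
Set $\theta=h/\bar\delta$ and $\kappa=s\bar\delta/h\le\bar\delta$.

**Step 3: the two models for $k=3$.** Take $X=(1,x_1,x_2)$, $Z=(1,z_1,z_2)$ and $Y=y$, where $x_i,z_i,y\in\{\pm1\}$. Define
$$f(x)=\tfrac14\big(\mathbf 1+\tfrac14x_1v+bx_2w\big),\qquad g(z)=\tfrac1{12}\big(\mathbf 1+\tfrac18z_1w+az_2v\big).$$
Let $\Pr(T=1)=\pi_0$, and set
$$P(z,u\mid t)=\big(K^{-\top}\Gamma_t^\top g(z)\big)_u,\qquad P(x,y\mid u,t)=\tfrac12\big(K(I+yH_t)f(x)\big)_u.$$
Both models use $\Gamma_0=I$ and $H_0=\lambda ww^\top/6$. They differ as follows.

| Model | $K$ | $\Gamma_1$ | $H_1$ |
|---|---|---|---|
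| I | $I$ | $I$ | $H_0+\bar\delta D+h_0vw^\top$ |
| II | $K_{\theta,\kappa}$ | $I-svw^\top$ | $H_0+\bar\delta J_{\theta,\kappa}$ |

Although $\lambda$ may be large, $H_0f(x)=c_0\rho\,x_2w/4$ is small. All the probabilities are therefore bounded below by a universal constant, and they sum to one. The law of $X$ given $(u,t)$ does not depend on $t$. Constructing potential outcomes as in Lemma 1 gives Assumption 1. Assumption 3 is immediate.

**Step 4: membership in the class.** In both models,
$$B^\top=KB_0^\top,\qquad B_0^\top=[\,\mathbf 1,\ v/4,\ bw\,],\qquad A_tD_{U|t}=\tfrac13[\,\mathbf 1,\ w/8,\ av\,]^\top\Gamma_tK^{-1}.$$
The class weights in either arm are $p=K^{-\top}\mathbf 1/3$. Thus $\sigma_3(\bar A_t)\gtrsim a$ and $\sigma_3(\bar B)\gtrsim b$. Also
$$M_t=\begin{pmatrix}1&0&0\\0&0&b/4\\0&a/6&*\end{pmatrix},\qquad *\in\{0,-4sab\},$$
so $\sigma_3(M_t)\gtrsim\min\{a,b\}$.

The vector of outcome means is $KH_t\mathbf 1$, and
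$$C_t^\top=KH_tB_0^\top-\operatorname{diag}(KH_t\mathbf 1)KB_0^\top.$$
Hence $C_0^\top=[\,0,\ 0,\ c_0\rho Kw\,]$ in both models. Model I has $D_\tau=\bar\delta D$ and $(C_1-C_0)^\top=[\,0,\ 0,\ 6h_0bv\,]$. Model II has $D_\tau=\bar\delta D_{\theta,\kappa}$ and $C_1=C_0$. The constraints on $\rho$ and $\gamma$ hold for small $c_0$, and the gap is at least $\bar\delta/2$.

If $\rho=0$, then $H_0=0$ and $KH_1=D_\tau K$. In that case $X\perp(Y,T)\mid U$, so both models belong to the VMW model.

**Step 5: more classes.** For $k>3$, give the three classes above total mass $\frac12$ and pad their proxies with zeros. Spread the remaining mass uniformly over $u=4,\dots,k$, independently of $T$. In class $u$, let $X=e_1+e_u$ and $Z=e_u$, with outcome means $0$ under control and $\frac12+\frac u{2k}$ under treatment. These classes are the same in both models and have zero covariance columns. They preserve the required gap.

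Now $\bar A_t$ is block diagonal, and $B$ and $M_t$ are block triangular. Their three-class blocks satisfy $B^{-1}e_1=K^{-\top}\mathbf 1/3$ and $e_1^\top M_t^{-1}=e_1^\top$ before the masses are halved. Block inversion therefore gives
$$\|\bar A_t^{-1}\|\lesssim a^{-1}+\sqrt k,\qquad \|\bar B^{-1}\|\lesssim b^{-1}+\sqrt k,\qquad \|M_t^{-1}\|\lesssim a^{-1}+b^{-1}+k.$$
For large $C_1$ and small $c$, both models meet the required strength or margin constraints. Any further proxy coordinates are set to zero.

**Step 6: indistinguishability.** On the first three classes, the observed law in arm $t$ is
$$\tfrac12\,g(z)^\top\Gamma_t(I+yH_t)f(x).$$
The two models agree in arm 0. Using $w^\top v=0$ and $w^\top H_0=\lambda w^\top$, the definitions of $h$ and $\kappa$ give
$$(I-svw^\top)H_1^{\rm II}=H_1^{\rm I}+svw^\top.$$
The cell probabilities in arm 1 therefore differ by
$$\tfrac12s(y-1)\,\big(g(z)^\top v\big)\big(w^\top f(x)\big)=\tfrac18\,sab\,(y-1)z_2x_2.$$
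Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the $n$-sample laws have divergence at most $Cn\pi_0(sab)^2\le Cc_0^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

**Step 7: separation.** By (9), the values of $\tau(1)$ in the two models differ by $\gtrsim h$. In Model II this atom has mass at least $\frac18$ and lies at distance $\gtrsim h$ from every atom of Model I. The effect laws are therefore $\gtrsim h$ apart in $W_1$.

Again by (9), $(K^{-\top}\mathbf 1/3)_3$ changes by $\theta(1+\kappa)/3+O(\theta^2)$. The second coordinate of $b_2$, which is $(Kv)_2/4$, changes by $-\theta+O(\theta^2)$. Also $q_2\ge\frac18$ in both models.

For any estimate, the sum of its losses under the two models is thus $\gtrsim h$ for $\ell_\tau$ and $\ell_\nu$, and $\gtrsim\theta$ for $\ell_p$ and $\ell_B$. Integrate this sum against the minimum of the two sample laws, which has mass at least $\frac12$. The minimax risks are then
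$$\gtrsim h\asymp\min\{1,\omega_n\}\qquad\text{and}\qquad\gtrsim\theta\asymp\min\{1,\omega_n/\delta\},$$
respectively. $\square$
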